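# A worst-case computational limit on covariate selection for the estimation of an average treatment effect

Claude

*Autonomous unpublished manuscript*

Running headline: A computational limit on covariate selection

## Abstract

Matching and weighting estimators benefit from a small set of controlling covariates. De Luna, Richardson and Waernbaum defined two minimal sets that can be found with few tests, and noted that smaller sets may exist. We determine how far their reduction can be improved in polynomial time, in the worst case. Our model has $p$ Gaussian covariates with a well-conditioned covariance matrix, a probit treatment assignment and linear outcomes. It is strongly faithful, with an inverse polynomial margin, to an unknown graph without hidden variables. Suppose that some set of at most $p^{\xi}$ covariates removes all confounding, for a fixed $0<\xi<1$. Exhaustive search finds such a set from polynomially many observations. The smaller of the two minimal sets above has at most $(1/2+o(1))p$ members. For fixed $0<\delta<1/2$, it can be pruned in polynomial time to $(1/2-\delta)p$ members with a bias of at most $31\delta$. We show that this bias is optimal up to an absolute constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same complexity assumption, therefore, no polynomial-time procedure guarantees a vanishing bias while keeping at most a fixed fraction, smaller than one half, of the covariates.

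**Key words:** Confounding bias, hardness of approximation, minimal sets of covariates, strong faithfulness, unconfoundedness.

## 1 Introduction

Consider an observational study in which a binary treatment is unconfounded given $p$ pre-treatment covariates. Non-parametric estimators of the treatment effect deteriorate as $p$ grows, so one would like to control for a small subset. De Luna, Richardson and Waernbaum (2008), DRW in the sequel, defined two such subsets, $\mathbf Q$ and $\mathbf Z$, each obtained by two steps of covariate elimination. Under graphical assumptions both are minimal: no proper subset of either removes confounding. See also de Luna, Waernbaum and Richardson (2011) and Guo, Lundborg and Zhao (2022). DRW close by observing that other minimal sets may have fewer members, and conjecture that theirs are the only identified ones.

When the graph is known, a smallest controlling set can be computed in polynomial time (Tian, Paz and Pearl, 1998; van der Zander, Liśkiewicz and Textor, 2019). When it is unknown, Choo, Squires, Bhattacharyya and Sontag (2024) bound the number of observations used in a search for small sets with small bias. The closest lower bounds that we know of concern the recovery of a whole graph. Chickering, Heckerman and Meek (2004) show that finding a simplest Bayesian network is NP-hard, using distributions generated with hidden variables. Zhang, Shiragur and Uhler (2024) and Franquesa Monés, Zhang and Uhler (2026) obtain exponential bounds for algorithms that see only the outcomes of independence tests. These results leave room for an efficient procedure that uses the data freely, does not learn the graph, and accepts a little bias. The hardness of subset selection in regression (Foster, Karloff and Thaler, 2015) does not exclude one either, since the supports of both regressions are easy to find in our setting.

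We show that such a procedure can gain very little over $\mathbf Q$ and $\mathbf Z$ in the worst case. We work in a well-conditioned, strongly faithful Gaussian model that satisfies the assumptions of DRW. We suppose that some set of at most $p^\xi$ covariates removes all confounding. Table 1 summarizes the results. Its last row, the main result, also applies to every larger model, including the non-parametric model of DRW.

**Table 1:** Worst-case guarantees under (C.1–C.3) below, from polynomially many observations. Here $\xi\in(0,1)$ and $\delta\in(0,1/2)$ are fixed, $p$ is large, and $c>0$ is an absolute constant.

| Procedure | Covariates kept, at most | Absolute bias |
|---|---|---|
| Exhaustive search | $p^{\xi}$ | $0$ |
| The smaller of $\mathbf Q$ and $\mathbf Z$ | $(p+p^{\xi})/2$ | $0$ |
| The same set, pruned | $(1/2-\delta)p$ | at most $31\delta$ |
| Any polynomial-time procedure | $(1/2-\delta)p$ | a bound of $c\delta$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$ |

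A computational counterpart of the conjecture of DRW follows. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure can be relied on to find a third minimal set when one exists.

Section 2 describes the model. Section 3 gives the upper bounds and Section 4 the lower bound, whose proof is in the appendix. Section 5 discusses the scope of the results.

## 2 Assumptions and selection procedures

### 2.1 The model

Let $\mathbf X$ be the covariates, $T$ the treatment, $Y_0,Y_1$ the potential outcomes and $Y=Y_T$ the observed outcome. We denote by $\mathcal P_p$ the class of distributions satisfying the following assumptions.

**(C.1)** $\mathbf X\sim N_p(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/2,2]$.

**(C.2)** For linear functions $a=\alpha_T'\mathbf X$ and $b=\alpha_Y'\mathbf X$ of variance at most one,
$$T^*=a+\varepsilon_T,\qquad T=1(T^*>0),\qquad Y_j=j\beta+b+\varepsilon_j,\quad j=0,1,$$
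where $|\beta|\le1$. The errors are standard normal and independent of each other and of $\mathbf X$.

**(C.3)** The vector $(\mathbf X,T^*,Y_0)$ is Markov and faithful to a directed acyclic graph (DAG) on these variables in which $T^*$ and $Y_0$ have no children. Every non-zero conditional covariance of two of these variables, given any set of the others, has absolute value at least $p^{-3}$.

Assumption (C.3) is a form of strong faithfulness (Zhang and Spirtes, 2003). The average treatment effect is $\beta$.

We call $\mathbf S\subseteq\mathbf X$ *sufficient* if $Y_j\perp\!\!\!\perp T\mid\mathbf S$ for $j=0,1$, and *minimal* if in addition no proper subset is sufficient. The smallest cardinality of a sufficient set is denoted by $k$.

The sets of DRW are the same for both potential outcomes in this model. The set $\mathbf X_T$ is the smallest subset of $\mathbf X$ given which $T$ is independent of the other covariates. The set $\mathbf Q$ is the smallest subset of $\mathbf X_T$ given which $Y_j$ is independent of the rest of $\mathbf X_T$. Interchanging $T$ and $Y_j$ defines $\mathbf X_Y$ and $\mathbf Z\subseteq\mathbf X_Y$.

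DRW prove that $\mathbf Q$ and $\mathbf Z$ are sufficient and minimal under their assumptions (A.1–A.6). These ask for unconfoundedness, overlap, positive densities and faithfulness of $(\mathbf X,T,Y_j)$ to a DAG. They also require a covariate that cannot be d-separated from $T$, or from $Y_j$, to be an ancestor of that variable.

**Lemma 1** *Every distribution in $\mathcal P_p$ satisfies (A.1–A.6) of DRW, with no hidden variables.*

**Proof.** Unconfoundedness, overlap and positivity follow from (C.1–C.2). Replace $T^*$ by $T$ in the DAG. The Markov property is preserved because $T^*$ has no children. The ancestor conditions hold because the parents of $T$, or of $Y_j$, d-separate it from all other covariates.

It suffices to check faithfulness for pairs of variables. For $\mathbf V\subseteq\mathbf X\cup\{Y_j\}$, centred, we have $\Pr(T=1\mid\mathbf V)=\Phi(w'\mathbf V)$, where $w_x=0$ exactly when $T^*\perp\!\!\!\perp x\mid\mathbf V\setminus x$. This covers statements of the form $T\perp\!\!\!\perp x\mid\mathbf S$.

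Suppose next that $x\perp\!\!\!\perp y\mid\mathbf S,T$, and let $K$ be the precision matrix of $\mathbf V=\mathbf S\cup\{x,y\}$. The mixed derivative in $x,y$ of the log density of $\mathbf V$ given $T=1$ is
$$-K_{xy}+w_xw_y(\log\Phi)''(w'\mathbf V),$$
and it vanishes identically. Since $(\log\Phi)''$ is not constant, $w_xw_y=K_{xy}=0$. The $(x,y)$ entry of the precision matrix of $(\mathbf V,T^*)$ is $K_{xy}+w_xw_y=0$. Hence $x\perp\!\!\!\perp y\mid\mathbf S,T^*$, and (C.3) gives the d-separation. ■

### 2.2 Selection procedures and their bias

A non-parametric estimator that controls for $\mathbf S$ aims at $\beta+\Delta(\mathbf S)$, where
$$\Delta(\mathbf S)=E\{E(Y\mid T=1,\mathbf S)-E(Y\mid T=0,\mathbf S)\}-\beta .$$
We call $\Delta(\mathbf S)$ the bias of $\mathbf S$, and write $\sigma(\mathbf S)=\operatorname{Cov}(T^*,Y_0\mid\mathbf S)$.

**Lemma 2** *Under (C.1–C.2), $|\sigma(\mathbf S)|/2\le|\Delta(\mathbf S)|\le3|\sigma(\mathbf S)|$. In particular, $\mathbf S$ is sufficient if and only if $\sigma(\mathbf S)=0$.*

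**Proof.** Given $\mathbf S$, the index $T^*$ is normal with a mean $\mu$ and a variance $\tau^2\in[1,2]$, and $E|\mu|\le1$. Regressing $b$ on $T^*$ given $\mathbf S$ yields
$$\Delta(\mathbf S)=\sigma(\mathbf S)\,E\,h(-\mu/\tau)/\tau,\qquad h(t)=E(\zeta\mid\zeta>t)-E(\zeta\mid\zeta\le t),$$
with $\zeta$ standard normal. The bounds follow from $\sqrt{2/\pi}\le h(t)\le|t|+2$. If $\sigma(\mathbf S)=0$, then $\mathbf S$ is sufficient by normality. Conversely, a sufficient set has no bias. ■

**Definition 3** *A polynomial-time procedure is a randomized algorithm that draws polynomially many independent observations, reads them to polynomially many binary digits, and stops in polynomial time. All polynomials are in $p$.*

The inclusion $\mathrm{NP}\subseteq\mathrm{BPP}$ would mean that every problem in NP has a randomized polynomial-time algorithm with bounded error. It is generally believed to be false.

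## 3 Attainable reductions of the set of covariates

### 3.1 Preliminary result

**Lemma 4** *For large $p$ and every distribution in $\mathcal P_p$, a polynomial-time procedure observing $(\mathbf X,T,Y)$ estimates $\Gamma=\operatorname{Cov}(\mathbf X,T^*,Y_0)$ within $p^{-4}$ in operator norm, with probability at least $0.9$. On this event, thresholding at $p^{-3}/2$ decides correctly whether each conditional covariance is zero.*

**Proof.** The variables have bounded fourth moments. By Chebyshev's inequality, polynomially many observations therefore give the second moment matrix of $(\mathbf X,T,Y)$ to any inverse polynomial accuracy. This matrix contains $\Sigma$.

The coefficients $(\alpha_Y,\beta)$ solve the normal equations for the regression of $Y$ on $(\mathbf X,T)$. These equations are uniformly well conditioned, by (C.1) and because $E\operatorname{Var}(T\mid\mathbf X)$ is bounded away from zero. Further, $z=E(\mathbf XT)=\Sigma\alpha_T/\sqrt{2\pi(1+\operatorname{Var}a)}$, so that
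$$\alpha_T=\sqrt{2\pi}\,\Sigma^{-1}z\,(1-2\pi z'\Sigma^{-1}z)^{-1/2},\qquad 2\pi z'\Sigma^{-1}z\le1/2 .$$
Thus $\Gamma$ is a locally Lipschitz function of the moments, uniformly over $\mathcal P_p$.

The eigenvalues of $\Gamma$, and hence those of its principal submatrices, lie between positive absolute constants. All conditional covariances and all vectors of regression coefficients are therefore estimated within $O(p^{-4})$ simultaneously. The last assertion follows from (C.3). ■

### 3.2 Cardinality and bias

**Proposition 5** *Assume (C.1–C.3) and let $p$ be large. On the event of Lemma 4:*

*i) exhaustive search finds all sufficient sets;*

*ii) $\mathbf Q$ and $\mathbf Z$ are found in polynomial time, and $\min(|\mathbf Q|,|\mathbf Z|)\le(p+k)/2$;*

*iii) for any integer $s\ge0$, a set $\mathbf S$ is found in polynomial time such that*
$$|\mathbf S|\le s,\qquad|\Delta(\mathbf S)|\le15\max\{0,\,1-2s/(p+k)\}.$$

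**Proof.** Part i) follows from Lemmas 2 and 4.

Each of $\mathbf X_T,\mathbf X_Y,\mathbf Q,\mathbf Z$ is the support of a linear regression of $T^*$ or $Y_0$, and is found with at most $p$ tests. A member of $\mathbf X_T\cap\mathbf X_Y$ is a parent of both $T^*$ and $Y_0$, so by faithfulness it belongs to every sufficient set. Hence $|\mathbf Q|+|\mathbf Z|\le p+k$, which proves ii).

For iii), let $\mathbf U$ be the smaller of $\mathbf Q$ and $\mathbf Z$, and return it if $|\mathbf U|\le s$. Otherwise let $\phi$ and $\psi$ be the coefficients in the regressions of $T^*$ and $Y_0$ on $\mathbf U$. Their squared norms are at most $2$. Delete the set $J$ of the $|\mathbf U|-s$ covariates with the smallest estimated values of $\phi_x^2+\psi_x^2$. Allowing for the estimation error,
$$\|\phi_J\|^2+\|\psi_J\|^2\le5|J|/|\mathbf U|.$$
Since $\sigma(\mathbf U)=0$, the remaining set $\mathbf S$ satisfies
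$$|\sigma(\mathbf S)|=|\phi_J'\operatorname{Cov}(\mathbf X_J\mid\mathbf S)\psi_J|\le2\|\phi_J\|\|\psi_J\|\le5(1-s/|\mathbf U|).$$
Now use ii) and Lemma 2. ■

If $k\le p^\xi$ and $s=\lfloor(1/2-\delta)p\rfloor$, the bound in iii) is at most $30\delta+o(1)$. This gives the third row of Table 1.

## 4 Limits to further reduction

### 4.1 A graph with three minimal sets

**Example 6** *Partition $\mathbf X$ into non-empty blocks $\mathbf A,\mathbf M,\mathbf B,\mathbf C$, and list the covariates block by block in this order. Draw an arrow from each covariate to every later one, except from $\mathbf A$ to $\mathbf B$. Let $\mathbf A$ be the parents of $T^*$ and $\mathbf B$ the parents of $Y_0$. Write $\mathbf R=\mathbf M\cup\mathbf C$.*

The distributions that we construct on this graph have exactly three minimal sets: $\mathbf Q=\mathbf A$, $\mathbf Z=\mathbf B$ and $\mathbf M$. The blocks $\mathbf A$ and $\mathbf B$ each hold almost half of the covariates, and $\mathbf R$ is small. The task is to tell $\mathbf M$ from $\mathbf C$. Omitting a member of $\mathbf M$ leaves a confounding path open, while including a member of $\mathbf C$ opens a path through a collider. The graph is a block version of the clique with one missing edge used by Zhang, Shiragur and Uhler (2024). Here the numerical parameters must conceal $\mathbf M$ as well.

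### 4.2 Results on hardness

**Proposition 7** *There is an absolute constant $c>0$ with the following property. Fix $\xi\in(0,1)$ and $\delta\in(0,1/2)$. Suppose that, for all large $p$ and every distribution in $\mathcal P_p$ with $k\le p^{\xi}$, a polynomial-time procedure returns with probability at least $1/2$ a set $\mathbf S$ such that*
$$|\mathbf S|\le(1/2-\delta)p\qquad\text{and}\qquad|\Delta(\mathbf S)|\le c\delta. \tag{1}$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if the procedure is told $\mathbf X_T,\mathbf X_Y,\mathbf Q,\mathbf Z$ and observes $T^*,Y_0,Y_1$ for every unit.*

**Proposition 8** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure returns, with probability at least $1/2$, a minimal set other than $\mathbf Q$ and $\mathbf Z$ for all large $p$ and every distribution in $\mathcal P_p$ that has one.*

Both results are proved in the appendix. We arrange that, for $\mathbf S\subseteq\mathbf R$, the covariance $\sigma(\mathbf S)$ is proportional to $F(\mathbf M)-F(\mathbf S)$. The maximum of $F$ approximates, after scaling, the maximum cut of a given graph. A small set with small bias then reveals an approximation of this maximum.

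The main difficulty is (C.3), which constrains exponentially many conditional covariances. Each is a sum over walks, and the walks needed to encode a cut problem have both signs and may cancel. We first remove the short cycles of the graph, so that all short walks between two covariates have the same sign. We then add to every pair a small covariance of that same sign. This term reinforces the short walks and dominates the long ones.

## 5 Discussion

In the model studied, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the worst-case bias attainable in polynomial time with $(1/2-\delta)p$ covariates is of exact order $\delta$ when $k\le p^\xi$. Pruning the smaller of the two sets of DRW attains this order. The obstacle is computational, since Lemma 4 answers every conditional independence question correctly.

Proposition 8 supports the special status that DRW conjectured for their sets. It does not decide the conjecture under their formal definition of identification. Indeed, in our model all minimal sets can be learned when time is unlimited.

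The lower bound uses dense graphs, and its constant is very small, so it does not describe a typical application. It also concerns only the choice of a subset of covariates. An analyst who knows that (C.2) holds can estimate $\beta$ by linear regression. Reductions to derived variables, such as a fitted propensity score, are not covered.

## References

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, **45**, 501–555.

Chickering, D. M., Heckerman, D. and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, **5**, 1287–1330.

Choo, D., Squires, C., Bhattacharyya, A. and Sontag, D. (2024). Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141.

de Luna, X., Richardson, T. S. and Waernbaum, I. (2008). Covariate selection for the non-parametric estimation of an average treatment effect. Manuscript, June 19.

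de Luna, X., Waernbaum, I. and Richardson, T. S. (2011). Covariate selection for the nonparametric estimation of an average treatment effect. *Biometrika*, **98**, 861–875.

Erdős, P. (1959). Graph theory and probability. *Canadian Journal of Mathematics*, **11**, 34–38.

Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. In *Proceedings of the 28th Conference on Learning Theory*.

Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Guo, F. R., Lundborg, A. R. and Zhao, Q. (2022). Confounder selection: objectives and approaches. arXiv:2208.13871.

Malioutov, D. M., Johnson, J. K. and Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, **7**, 2031–2064.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, **7**, 105–113.

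Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, **43**, 425–440.

Tian, J., Paz, A. and Pearl, J. (1998). Finding minimal d-separators. Technical Report R-254, University of California, Los Angeles.

Trevisan, L. (2001). Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of the 33rd ACM Symposium on Theory of Computing*.

van der Zander, B., Liśkiewicz, M. and Textor, J. (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence*, **270**, 1–40.

Zhang, J., Shiragur, K. and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.

Zhang, J. and Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. In *Proceedings of the 19th Conference on Uncertainty in Artificial Intelligence*.

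## A The reduction

### A.1 Preliminaries

For a simple graph $G$, let $\operatorname{mc}(G)$ be the largest fraction of its edges that lie in a cut. We use the following known result (Papadimitriou and Yannakakis, 1991; Arora et al., 1998): *there is a constant $\gamma_0\in(0,1)$ such that approximating $\operatorname{mc}(G)$ within an additive error $\gamma_0$ is NP-hard.*

Fix a rational $0<\gamma<\gamma_0/22$, and put $d=\lceil2/\gamma^2\rceil$ and $D=\lceil200d/\gamma\rceil$. These are absolute constants. Given $G$, define
$$n=4|E(G)|^2,\qquad g=\left\lfloor\frac{\log n}{4\log(2d)}\right\rfloor .$$
We assume throughout that $n$ is large. For a directed graph $H$, let $\operatorname{dc}(H)$ be the largest number of arcs leaving a set of vertices. The next lemma combines the sampling device of Trevisan (2001) with the deletion of short cycles of Erdős (1959).

**Lemma 9** *In randomized polynomial time one can construct a directed graph $H$ with $n$ vertices and at most $dn$ arcs, whose underlying multigraph has degrees at most $D$ and no cycle of length at most $g$. With probability at least $0.9$,*
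$$|\operatorname{dc}(H)-dn\operatorname{mc}(G)/2|\le\gamma dn. \tag{2}$$

**Proof.** Replace each vertex $i$ of $G$ by $\deg(i)\sqrt n$ copies, which gives $n$ vertices. Draw $dn$ independent arcs. For each, choose uniformly an edge of $G$, an orientation, and a copy of each endpoint.

Fix a set $U$ of copies. Form a random cut of $G$ by including each vertex independently, with probability equal to the fraction of its copies in $U$. The probability that an arc leaves $U$ is half the expected fraction of edges in this cut. Its maximum over $U$ is therefore $\operatorname{mc}(G)/2$. By Hoeffding's inequality, the fraction of arcs leaving $U$ is within $\gamma/2$ of its expectation for all $U$, except with probability at most $2^{n+1}e^{-n}$.

Now delete every arc that meets a vertex of degree above $D$ or lies on a cycle of length at most $g$, counting cycles of length two. An arc meets a given vertex with probability $2/n$. By Markov's inequality, it is deleted for the first reason with probability at most $4d/D\le\gamma/50$.

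An arc joins a given pair of vertices with probability at most $2n^{-3/2}$. The expected number of cycles of length $\ell\le g$ is thus at most
$$(dn)^\ell\,n\,(2/n)^{\ell-1}\,2n^{-3/2}=(2d)^\ell\sqrt n\le n^{3/4}.$$
In expectation, $o(n)$ arcs are deleted for the second reason. Hence more than $\gamma dn/2$ arcs are deleted with probability at most $1/25+o(1)$, and (2) follows. ■

### A.2 Encoding the cut problem

Index the block $\mathbf R$ by the vertices and the arcs of $H$, so that $m=|\mathbf R|$ satisfies $n\le m\le2dn$. Let $W$ be the symmetric $m\times m$ matrix with $W_{ie}=1$ if vertex $i$ is the tail of arc $e$, $W_{ie}=-1$ if it is the head, and zeros elsewhere. For $S\subseteq\mathbf R$, define
$$f(S)=\sum_{\text{vertices }i\in S}\ \sum_{\text{arcs }e\in S}W_{ie}.$$
Once the vertices of $S$ are fixed, the best choice of arcs consists of those leaving this vertex set. Hence $\max_Sf(S)=\operatorname{dc}(H)$. Also, $|f(S)|\le m$.

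The graph of non-zero entries of $W$ has degrees at most $D$ and no cycle of length at most $2g$. Call the product of the entries of $W$ along a walk its *sign*. Two walks of length at most $g$ with the same endpoints have the same sign. Indeed, together they form a closed walk on a tree, which uses each edge an even number of times.

For $r\ne s$, let $\Xi_{rs}$ be this common sign if such a walk from $r$ to $s$ exists, and $1$ otherwise. Put $\Xi_{rr}=0$. The matrix $\Xi$ is symmetric and is computed from shortest paths.

Let $\rho>0$ be a rational constant, small enough in terms of $\gamma,d,D$, and in particular such that $\rho D\le(2d)^{-8}$. Constants in $O(\cdot)$ below depend only on $D$. Define
$$\eta=\rho^2/m,\qquad\Lambda=\rho W+\eta\,\Xi,\qquad\Omega_S=(I-\Lambda_{SS})^{-1}=\sum_{\ell\ge0}\Lambda_{SS}^{\ell}.$$
The row sums of $\eta|\Xi|$ are at most $\rho^2$, and those of $\rho|W|+\eta|\Xi|$ are at most $2\rho D$.

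Draw $\theta_r$, $r\in\mathbf R$, independently and uniformly from $\{\gamma/2+j\gamma/(20m):j=1,\dots,10m\}$. For vertices $i$ and arcs $e$, set
$$u_i=1,\quad u_e=\rho\theta_e,\qquad v_i=\rho\theta_i,\quad v_e=1,$$
and let $F(S)=u_S'\Omega_Sv_S$.

The next proof uses walk expansions, as in Malioutov, Johnson and Willsky (2006). Part iv) adapts the isolation argument of Mulmuley, Vazirani and Vazirani (1987).

**Lemma 10** *For every $S\subseteq\mathbf R$:*

*i) $|\Lambda_{rs}+\Lambda_{rS}\Omega_S\Lambda_{Ss}|\ge\eta/2$ for distinct $r,s\notin S$;*

*ii) $\rho\gamma/4\le|u_r+\Lambda_{rS}\Omega_Su_S|\le2$ for $r\notin S$, and likewise for $v$;*

*iii) $|F(S)-\rho f(S)|\le2\rho\gamma m$, and hence $|F(S)|\le2\rho m$.*

*Moreover, with probability at least $0.9$ over $\theta$:*

*iv) there is a non-empty $\mathbf M\subseteq\mathbf R$ with $F(\mathbf M)-F(S)\ge\rho\gamma/(80m)$ for all $S\neq\mathbf M$.*

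**Proof.** The expression in i) is a sum over the walks from $r$ to $s$ whose interior points lie in $S$. Each step is weighted by an entry of either $\rho W$ or $\eta\Xi$. The single $\Xi$-step contributes $\eta\Xi_{rs}$. The other walks are of three kinds.

- Walks of length at most $g$ using only $W$ have the sign $\Xi_{rs}$, so they reinforce this contribution.
- Longer walks using only $W$ contribute at most $2(\rho D)^{g+1}\le2n^{-2}\le\eta/4$ in absolute value.
- Consider walks of length $\ell\ge2$ with a $\Xi$-step. Choose the position of one such step and bound its weight by $\eta$. Sum the preceding steps starting from $r$, and the following steps starting from $s$. The total is at most $\eta\sum_{\ell\ge2}\ell(2\rho D)^{\ell-1}\le\eta/4$.

This proves i).

For ii), the row sum bounds give
$$u_r+\Lambda_{rS}\Omega_Su_S=u_r+\rho\sum_{s\in S}W_{rs}u_s+O(\rho^2).$$
For a vertex this is $1+O(\rho^2)$. For an arc it is $\rho(\theta_r+z)+O(\rho^2)$ with $z$ an integer, and $|\theta_r+z|\ge\gamma/2$. The argument for $v$ interchanges vertices and arcs.

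In the same way,
$$F(S)=u_S'v_S+\rho\,u_S'W_{SS}v_S+O(\rho^2m)=\rho\sum_{r\in S}\theta_r+\rho f(S)+O(\rho^2m),$$
which gives iii).

For iv), fix all coordinates of $\theta$ except $\theta_r$. If $r\notin S$, then $F(S)$ does not depend on $\theta_r$. If $r\in S$, it is affine in $\theta_r$, with slope $\rho(\Omega_Sv_S)_r$ for an arc and $\rho(\Omega_Su_S)_r$ for a vertex. Both slopes equal $\rho\{1+O(\rho)\}\ge\rho/2$. Therefore
$$\kappa_r=\max_{S\ni r}F(S)-\max_{S\not\ni r}F(S)$$
increases by at least $\rho\gamma/(40m)$ between consecutive values of $\theta_r$. At most one of the $10m$ values gives $|\kappa_r|<\rho\gamma/(80m)$. With probability at least $0.9$, this happens for no $r$.

Let $\mathbf M$ maximize $F$. If $S$ differs from $\mathbf M$ at $r$, then $F(\mathbf M)-F(S)\ge|\kappa_r|$. Finally, $\mathbf M\ne\emptyset$ because $F(\{r\})=\rho\theta_r>0=F(\emptyset)$. ■

### A.3 The distribution

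For $t\in[0,2\rho m]$, let $(a,b,\mathbf R)$ be centred Gaussian with $\operatorname{Var}a=\operatorname{Var}b=1$ and
$$\operatorname{Cov}(\mathbf R)=I-\Lambda,\quad\operatorname{Cov}(\mathbf R,a)=\frac{\rho^2u}{\sqrt m},\quad\operatorname{Cov}(\mathbf R,b)=\frac{\rho^2v}{\sqrt m},\quad\operatorname{Cov}(a,b)=\frac{\rho^4t}{m}.$$
This covariance matrix is within $O(\rho)$ of the identity in operator norm, so its eigenvalues lie in $[1/2,2]$. For $S\subseteq\mathbf R$,
$$\operatorname{Cov}(a,b\mid S)=\rho^4\{t-F(S)\}/m. \tag{3}$$

Let $N=m^q$, where $q\ge\max(3,1/\xi)$ is a fixed integer. With independent standard normal variables $\zeta_1,\dots,\zeta_N$, of average $\bar\zeta$, define the block $\mathbf A$ by
$$A_j=a/\sqrt N+\sqrt2\,(\zeta_j-\bar\zeta),\qquad j=1,\dots,N.$$
Define $\mathbf B$ from $b$ in the same way, with new noise variables. Let $\mathbf X=(\mathbf A,\mathbf R,\mathbf B)$, so that $p=2N+m$.

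We have $a=\sum_jA_j/\sqrt N$ and $b=\sum_jB_j/\sqrt N$. Generate $T^*,Y_0,Y_1$ by (C.2) with $\beta=0$, and call the resulting distribution $P_t$. It satisfies (C.1), because $\mathbf X$ is an orthogonal transformation of $(a,b,\mathbf R)$ together with $2N-2$ independent variables of variance $2$.

**Lemma 11** *Suppose that Lemma 10 iv) holds, and let $t=F(\mathbf M)$. Then $P_t\in\mathcal P_p$, with $\mathbf X_T=\mathbf Q=\mathbf A$ and $\mathbf X_Y=\mathbf Z=\mathbf B$. The minimal sets are $\mathbf A$, $\mathbf B$ and $\mathbf M$, and $k\le p^\xi$. For every $\mathbf S\subseteq\mathbf X$,*
$$\sigma(\mathbf S)\ge\frac{|\mathbf A\setminus\mathbf S|\,|\mathbf B\setminus\mathbf S|}{N^2}\cdot\frac{\rho^4\{F(\mathbf M)-F(\mathbf S\cap\mathbf R)\}}{m}. \tag{4}$$

**Proof.** Write $\mathbf L=\mathbf A\cup\{T^*\}$ and $\mathbf L'=\mathbf B\cup\{Y_0\}$. Let $\mathbf S$ be any subset of $\mathbf L\cup\mathbf R\cup\mathbf L'$, and put $S=\mathbf S\cap\mathbf R$ and $n_A=|\mathbf A\setminus\mathbf S|$.

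*Conditioning on an outer block.* Given $a$, the block $\mathbf L$ is independent of the variables outside it. Suppose that $n_A\ge1$. Given $a$, the members of $\mathbf S\cap\mathbf A$ have common mean $a/\sqrt N$ and covariance matrix $2(I-\mathbf 1\mathbf 1'/N)$. The vector $\mathbf 1$ is an eigenvector of this matrix with eigenvalue $2n_A/N$. For $a$ and the variables outside $\mathbf L$, conditioning on $\mathbf S\cap\mathbf L$ is therefore equivalent to observing $a$ with an independent normal error of precision
$$\pi_a=\frac{N-n_A}{2n_A}+1(T^*\in\mathbf S).$$
If $n_A=0$, it is equivalent to observing $a$ exactly.

Let $n_A\ge1$ and $x\in\mathbf L\setminus\mathbf S$. The coefficient $\lambda_x$ of $a$ in $E(x\mid a,\mathbf S\cap\mathbf L)$ is $1$ for $x=T^*$. For $x\in\mathbf A$ it is $\sqrt N/n_A$, by exchangeability and because $\sum_jA_j=\sqrt Na$. Consequently, if $y$ is a linear combination of $a$ and variables outside $\mathbf L$,
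$$\operatorname{Cov}(x,y\mid\mathbf S)=\omega\operatorname{Cov}(a,y\mid\mathbf S\setminus\mathbf L),\qquad\omega=\frac{\lambda_x}{1+\pi_a\operatorname{Var}(a\mid\mathbf S\setminus\mathbf L)}. \tag{5}$$
The variance in (5) is at most one. Hence $\omega\ge n_A/N$ for $x=T^*$, and $\omega\ge1/(2\sqrt N)$ for $x\in\mathbf A$. In both cases $\omega\ge1/p$. The same statements hold for $b$ and $\mathbf L'$.

*The conditional covariances.* Let $x,y\notin\mathbf S$ be distinct. Their conditional covariance is zero if one of them is $T^*$ and $\mathbf A\subseteq\mathbf S$, or if one is $Y_0$ and $\mathbf B\subseteq\mathbf S$. Up to symmetry, five other cases remain.

1. Let $x,y\in\mathbf R$. By Lemma 10 i), $|\operatorname{Cov}(x,y\mid S)|\ge\eta/2$. By Lemma 10 ii), the covariance vectors of $x$ and of $y$ with $(a,b)$, given $S$, have squared norms at most $8\rho^4/m$. Also $\operatorname{Cov}\{(a,b)\mid S\}\succeq I/2$. Observing $a$ or $b$ or both, with or without error, thus changes the covariance by at most $16\rho^4/m\le\eta/4$. Hence $|\operatorname{Cov}(x,y\mid\mathbf S)|\ge\eta/4$.

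2. Let $x\in\mathbf L$ and $y\in\mathbf R$. Lemma 10 ii) gives $|\operatorname{Cov}(a,y\mid S)|\ge\rho^3\gamma/(4\sqrt m)$ and $|\operatorname{Cov}(b,y\mid S)|\le2\rho^2/\sqrt m$. By (3), $|\operatorname{Cov}(a,b\mid S)|\le4\rho^5$. Observing $b$, with or without error, changes the first covariance by at most $16\rho^7/\sqrt m$. By (5), $|\operatorname{Cov}(x,y\mid\mathbf S)|\ge\rho^3\gamma/(8p\sqrt m)$.

3. Let $x,y\in\mathbf A$. Their unconditional covariance is $-1/N$. They have the same covariance with each member of $\mathbf S$, so conditioning subtracts a non-negative number. Hence $\operatorname{Cov}(x,y\mid\mathbf S)\le-1/N$.

4. Let $x\in\mathbf A$ and $y=T^*$. Then $\operatorname{Cov}(x,y\mid\mathbf S)=\operatorname{Cov}(x,a\mid\mathbf S)$. This is at least $1/(2p)$ by (5), since $\operatorname{Var}(a\mid\mathbf S\setminus\mathbf L)\ge\operatorname{Var}(a\mid b,\mathbf R)\ge1/2$.

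5. Let $x\in\mathbf L$ and $y\in\mathbf L'$. Applying (5) to both blocks, and then (3), gives
$$\operatorname{Cov}(x,y\mid\mathbf S)=\omega\omega'\rho^4\{F(\mathbf M)-F(S)\}/m.$$
This is zero if $S=\mathbf M$, and at least $\rho^5\gamma/(80m^2p^2)$ otherwise. Taking $x=T^*$ and $y=Y_0$ proves (4), both sides of which are zero if $\mathbf S$ contains $\mathbf A$ or $\mathbf B$.

Since $p\ge m^3$ and $m$ is large, all the non-zero covariances are at least $p^{-3}$ in absolute value.

*Faithfulness.* Take the DAG of Example 6 with $\mathbf C=\mathbf R\setminus\mathbf M$. Case 5 gives $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf M$. Together with (C.2), this shows that the distribution factorizes according to the DAG.

Conversely, every zero found above is a d-separation. The parents of $T^*$, or of $Y_0$, separate it from all other vertices. The set $\mathbf L\cup\mathbf M\cup\mathbf L'$ is ancestral, and its moral graph has no edge between $\mathbf L$ and $\mathbf L'$. This accounts for the zeros in case 5, and (C.3) follows.

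*The minimal sets.* By Lemma 2 and case 5, a set $\mathbf S\subseteq\mathbf X$ is sufficient exactly when $\mathbf A\subseteq\mathbf S$, $\mathbf B\subseteq\mathbf S$ or $\mathbf S\cap\mathbf R=\mathbf M$. This identifies the minimal sets and gives $k\le m\le p^\xi$. By construction $\mathbf X_T=\mathbf A$ and $\mathbf X_Y=\mathbf B$. Their subsets $\mathbf Q$ and $\mathbf Z$ are sufficient and $\mathbf M$ is non-empty, so $\mathbf Q=\mathbf A$ and $\mathbf Z=\mathbf B$. ■

### A.4 Proof of Propositions 7 and 8

**Proof of Proposition 7.** Put $c=\gamma\rho^5/2$, which depends on neither $\xi$ nor $\delta$. Given $G$, construct $H$ and $\theta$. With probability at least $0.8$, both (2) and Lemma 10 iv) hold. Assume that they do, and write $t^*=F(\mathbf M)$. By Lemma 11, the procedure must succeed on $P_{t^*}$.

*A set satisfying (1) gives a nearly optimal cut.* Let $\mathbf S$ satisfy (1) under $P_{t^*}$. Put $x=|\mathbf A\setminus\mathbf S|/N$ and $y=|\mathbf B\setminus\mathbf S|/N$. For large $m$,
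$$x+y\ge2-(1/2-\delta)(2+m/N)\ge1+\delta,$$
and so $xy\ge x+y-1\ge\delta$. Lemma 2 gives $\sigma(\mathbf S)\le2c\delta$. By (4),
$$F(\mathbf M)-F(\mathbf S\cap\mathbf R)\le\rho\gamma m .$$
Since $\mathbf M$ maximizes $F$, two applications of Lemma 10 iii) yield
$$f(\mathbf S\cap\mathbf R)\ge\operatorname{dc}(H)-5\gamma m. \tag{6}$$

*The data can be simulated.* Everything in the definition of $P_{t^*}$ is known except the number $t^*$. So are $\mathbf X_T,\mathbf X_Y,\mathbf Q$ and $\mathbf Z$. Let $\nu\ge p$ be a polynomial bound on the sample size and running time of the procedure. For every multiple $t$ of $1/\nu$ in $[0,2\rho m]$, run the procedure ten times on independent samples from $P_t$, stopping each run at its time bound. Let $\hat f$ be the largest value of $f(\mathbf S\cap\mathbf R)$ among the sets returned.

This takes polynomial time. Gaussian vectors can be generated to exponentially small error in polynomial time. Their coordinates have bounded densities, so this error changes the digits read by the procedure only with probability $o(1)$.

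One grid value satisfies $|t-t^*|\le1/\nu$. The covariance matrices of $(a,b,\mathbf R)$ under $P_t$ and $P_{t^*}$ then differ by $O(1/\nu)$ in Frobenius norm, and both have eigenvalues in $[1/2,2]$. The remaining variables are generated from $(a,b,\mathbf R)$ by the same mechanism. The Kullback–Leibler divergence between the two samples is therefore $O(1/\nu)$, and their total variation distance tends to zero by Pinsker's inequality. Each run at this grid value thus achieves (6) with probability at least $1/2-o(1)$. At least one of the ten does so with probability above $0.99$.

*Conclusion.* We always have $\hat f\le\operatorname{dc}(H)$. Combining (2), (6) and $m\le2dn$, we obtain, with overall probability greater than $2/3$,
$$\left|\frac{2\hat f}{dn}-\operatorname{mc}(G)\right|\le2\gamma+20\gamma<\gamma_0 .$$
This solves an NP-hard problem in randomized polynomial time, and so $\mathrm{NP}\subseteq\mathrm{BPP}$. ■

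**Proof of Proposition 8.** The preceding proof uses the guarantee of the procedure only for the distributions $P_{t^*}$. For these, the only minimal set other than $\mathbf Q$ and $\mathbf Z$ is $\mathbf M$. It has no bias and at most $m\le p/4$ members. A procedure that finds it therefore satisfies (1) with $\delta=1/4$, and the same argument applies. ■
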